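# Reproducing kernel Hilbert spaces closed under truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When labels are known to lie in $[-Y,Y]$, truncating a prediction rule to this interval can only improve it, so one would like a benchmark class to be closed under truncation. We ask when a universal reproducing kernel Hilbert space can have this property. A compact metric space carries such a class if and only if its topological dimension is at most two, and in that case truncation can be made to increase norms by a factor arbitrarily close to one. We then replace truncation by an arbitrary continuous function $\sigma$. In every finite dimension $m\ge4$, a universal class containing the constants and closed under $\sigma$ exists if and only if $\sigma$ belongs locally to the Besov space $B^{m/2}_{2,1}$.

## 1 Introduction

Vovk [15] constructs on-line regression algorithms whose square loss over $N$ rounds exceeds that of any rule $D$ in a reproducing kernel Hilbert space (RKHS) $\mathcal F$ by $O(\sqrt N)$. In deriving universal consistency and discussing risk bounds, he appeals to the closure of his examples of RKHS under truncation and under $D\mapsto|D|$ ([15], proof of Corollary 1 and the comment after Corollary 2).

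His spaces of functions of one variable do have this property. Their tensor powers, which serve as benchmark classes in several variables, do not (see §4). His theorems are unaffected, but the question arises whether a better choice of kernel would have made the assertion true. Which object spaces carry a universal RKHS closed under truncation?

The answer is topological: those of dimension at most two. This result and its extension to other nonlinear operations are stated in §2. Consequences for prediction are drawn in §3, examples are given in §4, and earlier work is discussed in §5. The proofs occupy §§6–8, and §9 writes out the resulting kernels.

## 2 Main results

### Universality and dimension

The object space $\mathbf X$ is a non-empty compact metric space, and $\dim\mathbf X$ is its covering dimension; thus $\dim[0,1]^m=m$. An RKHS on $\mathbf X$ is *universal* if it consists of continuous functions and is dense in $C(\mathbf X)$. A continuous function $\sigma:\mathbb R\to\mathbb R$ *operates* on $\mathcal F$ if $\sigma\circ D\in\mathcal F$ for every $D\in\mathcal F$. No bound on the norm of $\sigma\circ D$ is required. *Truncation* at level $Y>0$ is the function
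$$T_Y(t):=\max(-Y,\min(Y,t)).$$

### Main theorems

**Theorem 1.** *The following are equivalent:*

1. *for some $Y>0$, $T_Y$ operates on a universal RKHS on $\mathbf X$;*
2. *the absolute value operates on a universal RKHS on $\mathbf X$;*
3. *$\dim\mathbf X\le2$.*

*If they hold, then for every $\epsilon>0$ there is a universal RKHS $\mathcal F$ on $\mathbf X$ with a continuous kernel such that, for all $D\in\mathcal F$ and $Y>0$,*
$$\bigl\||D|\bigr\|_{\mathcal F}\le(1+\epsilon)\|D\|_{\mathcal F},\qquad \|T_Y\circ D\|_{\mathcal F}\le(1+\epsilon)\|D\|_{\mathcal F}.\tag{1}$$

For general $\sigma$ we need a measure of smoothness. We use the unitary Fourier transform. For $f\in L^2(\mathbb R)$ and $j\in\mathbb Z$, let $f_j$ be the part of $f$ with frequencies $2^{j-1}<|\xi|\le2^j$. Write $\sigma\in B^s$ if $\sigma$ is continuous and
$$\sum_{j\ge1}2^{js}\|(\rho\sigma)_j\|_2<\infty\tag{2}$$
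for every $\rho\in C_c^\infty(\mathbb R)$. This is the local version of the Besov space $B^s_{2,1}$. That space is stable under multiplication by $C_c^\infty$ functions. By a partition of unity, it therefore suffices to find for each $t_0$ one $\rho$ with $\rho(t_0)\ne0$ satisfying (2).

The next theorem applies even when the transformed rules are allowed to lie in a different RKHS from the original ones.

**Theorem 2.** *Let $\dim\mathbf X\ge m\ge1$, let $L$ be a dense linear subspace of $C(\mathbf X)$ containing the constants, and let $\sigma$ be continuous. If some RKHS on $\mathbf X$ contains $\sigma\circ D$ for all $D\in L$, then $\sigma\in B^{m/2}$. If $\sigma$ is positively homogeneous of some degree, $L$ need not contain the constants.*

**Theorem 3.** *Let $s>3/2$, $\sigma\in B^s$, and $\dim\mathbf X\le2s$. Then $\sigma$ operates on a universal RKHS on $\mathbf X$ that contains the constants and has a continuous kernel.*

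Since Theorem 3 allows $\dim\mathbf X=2s$, the two theorems meet exactly.

**Corollary 1.** *Let $4\le m=\dim\mathbf X<\infty$. A continuous function operates on some universal RKHS on $\mathbf X$ containing the constants if and only if it belongs to $B^{m/2}$.*

This criterion is false for $m=2$ (see §4). For $m=3$ we do not decide whether $\sigma\in B^{3/2}$ is sufficient.

**Remark.** Continuity of the rules is essential in Theorem 1. Map the Cantor set continuously onto $\mathbf X$, and let $\iota$ be any right inverse of this map. If $\mathcal F$ is the space given by Theorem 1 on the Cantor set, the functions $D\circ\iota$ form an RKHS on $\mathbf X$. It is closed under truncation and approximates every continuous function uniformly.

## 3 Implications for on-line regression

In round $n$ of on-line regression, the algorithm sees $x_n\in\mathbf X$, predicts $\mu_n$, and then learns $y_n\in[-Y,Y]$. Let $\mathbf c_{\mathcal F}$ be the supremum of the norms of the evaluation functionals on $\mathcal F$. Theorem 1 of [15] gives an algorithm whose regret to each $D\in\mathcal F$ is at most $2Y(\mathbf c_{\mathcal F}^2+1)^{1/2}(\|D\|_{\mathcal F}+Y)\sqrt N$. With the space in (1), the same algorithm guarantees
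$$\sum_{n=1}^N(y_n-\mu_n)^2\le\sum_{n=1}^N\bigl(y_n-T_Y(D(x_n))\bigr)^2+2Y\sqrt{\mathbf c_{\mathcal F}^2+1}\,\bigl((1+\epsilon)\|D\|_{\mathcal F}+Y\bigr)\sqrt N$$
for all $D\in\mathcal F$ and all $N$. So in dimension at most two it competes with the truncated rules at almost no extra cost.

In dimension three or more, Theorem 2 shows that the truncations of a universal class containing the constants fit into no RKHS at all. A regret bound against them cannot be obtained by including them in a larger Hilbert benchmark class.

The results also determine when one RKHS can contain all neural networks with a given activation function.

**Corollary 2.** *For continuous $\sigma$ and $m\ge4$, the following are equivalent:*

1. *some RKHS on $[0,1]^m$ contains every neuron $x\mapsto\sigma(w\cdot x-b)$;*
2. *some RKHS on $[0,1]^m$ with a continuous kernel contains every feed-forward network with activation $\sigma$, of any depth and width;*
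3. *$\sigma\in B^{m/2}$.*

**Proof.** Clearly 2 implies 1, and 1 implies 3 by Lemma 1 below. Given 3, restrict to the cube the space $H_\Lambda$ constructed in §8 with $s=m/2$. The restriction contains the affine functions, and $\sigma$ operates on it. ∎

## 4 Examples

### Tensor powers

Every function in the tensor square of $H^1([0,1])$ has a square integrable mixed derivative. The function $t_1-t_2$ belongs to this space, but the mixed derivative of $|t_1-t_2|$ is a non-zero measure on the diagonal. The same happens in higher tensor powers. By Theorem 1, another kernel repairs this for $m=2$, and none does for $m\ge3$. The consistency arguments of [15] can avoid truncation by approximating with smooth compactly supported functions taking values in $[-Y,Y]$.

### Powers and other activation functions

Let $t_+:=\max(t,0)$ and $\alpha>0$. If $\rho=1$ near $0$, the Fourier transform of $\rho(t)t_+^\alpha$ has modulus asymptotic to a positive multiple of $|\xi|^{-\alpha-1}$. Hence
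$$t_+^\alpha\in B^s\iff s<\alpha+1/2.\tag{3}$$
Theorem 1 for $\alpha=1$, and Theorems 2 and 3 for $\alpha>1$, now give the following.

**Corollary 3.** *For $\alpha\ge1$, the function $t_+^\alpha$ operates on a universal RKHS on $\mathbf X$ if and only if $\dim\mathbf X<2\alpha+1$.*

The function $t_+^{2/3}$ lies in $B^1$, but its second iterate $t_+^{4/9}$ does not. By Theorem 2 it cannot operate in dimension two, so Corollary 1 fails there.

The endpoint in Theorem 3 is illustrated by
$$\sigma(t)=\sum_{k\ge1}2^{-km/2}k^{-\gamma}\cos(2^kt),\qquad m\ge4.$$
This function is not locally in any $H^s$ with $s>m/2$, so it operates on none of the Sobolev RKHS $H^s([0,1]^m)$. Nevertheless it satisfies the condition of Corollary 1 precisely when $\gamma>1$.

## 5 Some comparisons

Bourdaud and Meyer [3] and Oswald [11] proved that $f\mapsto|f|$ is bounded on $H^s(\mathbb R^m)$ for $0\le s<3/2$. Since $H^s(\mathbb R^m)$ is an RKHS for $s>m/2$, their theorem gives the existence part of Theorem 1 for subsets of the plane, without the constant $1+\epsilon$. We obtain that constant from an identity of Musina and Nazarov [9]. The failure of the Sobolev spaces for $m\ge3$ does not by itself exclude other kernels.

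Bourdaud, Moussai, and Sickel [4, 5] showed, among other things, that for $s>3/2$ every function vanishing at $0$ and locally in $H^s$ operates on $H^s(\mathbb R)$. The use in §8 of the $p$-variation of a derivative, controlled by Peetre's embedding, comes from this line of work; see also [2]. The Sobolev scale cannot reach the endpoint in Corollary 1. For that we prove an estimate for individual frequency bands and adapt the norm to $\sigma$. The weights we use follow an idea from Beurling's convolution algebras [1].

On the negative side, Schölpple and Steinwart [13] study which function spaces embed in an RKHS. For example, they show that for $m\ge3$ no RKHS with a bounded kernel contains all Lipschitz functions on $(0,1)^m$. Lemma 1 shows that the functions $(w\cdot x-b)_+$ already suffice, with no assumption on the kernel.

The closest earlier result to Lemma 1 is Siegel and Xu's [14] lower bound $n^{-(2k+1)/(2m)}$ for the Kolmogorov widths of the neurons with activation $t_+^k$. A ball in an RKHS with a bounded continuous kernel has square summable widths in $L^2$, so their bound excludes these neurons from such a ball when $m\ge2k+1$. Lemma 1 treats every continuous activation and every RKHS, and its condition is exact for $m\ge4$. Its proof uses the standard duality between factorization through a Hilbert space and bounded operators on $L^2$.

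The passage from Euclidean space to a general compactum in §7 borrows the geometry of Pasynkov's partial products [12] and Laakso's spaces [8]. I know of no earlier result characterizing the existence of truncation-closed universal RKHS by topological dimension.

## 6 Proof of Theorem 2

### Neurons in an RKHS

**Lemma 1.** *Let $\mathcal G$ be an RKHS on a set $Z$, let the range of $\Psi:Z\to\mathbb R^m$ have an interior point, and let $\sigma$ be continuous. If $g_\theta:=\sigma(w\cdot\Psi-b)$ belongs to $\mathcal G$ for every $\theta=(w,b)\in\mathbb R^{m+1}$, then $\sigma\in B^{m/2}$.*

**Proof.** Let $\mathbf k_z\in\mathcal G$ represent evaluation at $z$. By Baire's theorem, for some $c$ the closure of $\{\Psi(z):\|\mathbf k_z\|\le c\}$ contains an open ball $E$. For $x\in E$ choose $z_i$ with $\|\mathbf k_{z_i}\|\le c$ and $\Psi(z_i)\to x$. Let $\Phi(x)$ be a weak limit point of the projections of the $\mathbf k_{z_i}$ onto the closed span of the $g_\theta$. Then
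$$\|\Phi(x)\|\le c,\qquad\langle g_\theta,\Phi(x)\rangle=\sigma(w\cdot x-b).$$

It follows that $\Phi$ is weakly continuous, so the closed span $\mathcal G_0$ of $\Phi(E)$ is separable. Let $h_\theta$ be the projection of $g_\theta$ onto $\mathcal G_0$. The function $\theta\mapsto\langle h_\theta,v\rangle$ is continuous for $v$ in a dense subspace of $\mathcal G_0$. Thus $h_\theta$ is measurable and $\|h_\theta\|$ is lower semicontinuous.

Fix $t_0\in\mathbb R$. The parameters $(w,b)$ such that $w\ne0$ and $w\cdot x-b=t_0$ for some $x\in E$ form a non-empty open set. By Baire's theorem again, it contains an open ball $\Theta$ on which, for some $M$,
$$\|h_\theta\|\le M,\qquad M^{-1}\le|w|\le M.$$
Take a non-zero $q\ge0$ in $C_c^\infty(\Theta)$ and set
$$\rho(t):=\int_E\int_{\mathbb R^m}q(w,w\cdot x-t)\,dw\,dx.$$
Then $\rho\in C_c^\infty(\mathbb R)$ and $\rho(t_0)>0$. For $J\ge1$ define
$$\beta:=\sum_{j=1}^J2^{jm/2}\frac{(\rho\sigma)_j}{\|(\rho\sigma)_j\|_2},\qquad S\varphi(w,b):=\int_E\beta(w\cdot x-b)\varphi(x)\,dx,$$
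omitting terms with zero denominator.

Let $\varphi\in L^2(E)$ be extended by zero. Plancherel's theorem in $b$, followed by the substitution $\xi=\tau w$, gives
$$\begin{aligned}\int_\Theta|S\varphi|^2&\le(2\pi)^m\int_{M^{-1}\le|w|\le M}\int_{\mathbb R}|\hat\beta(\tau)|^2|\hat\varphi(\tau w)|^2\,d\tau\,dw\\&=(2\pi)^m\int|\hat\varphi(\xi)|^2\int_{|\xi|/M\le|\tau|\le M|\xi|}\frac{|\hat\beta(\tau)|^2}{|\tau|^m}\,d\tau\,d\xi\le C^2\|\varphi\|_2^2.\end{aligned}$$
Here $C$ depends only on $m$ and $M$: the inner integral meets a bounded number of dyadic bands, each contributing at most $2^m$. Summing over coordinates in an orthonormal basis extends the bound to $\mathcal G_0$-valued $\varphi$. Therefore
$$\sum_{j=1}^J2^{jm/2}\|(\rho\sigma)_j\|_2=\int\rho\sigma\beta=\int_\Theta q(\theta)\langle h_\theta,S\Phi(\theta)\rangle\,d\theta\le CMc\,|E|^{1/2}\|q\|_2.$$
Letting $J\to\infty$ proves (2) with $s=m/2$. ∎

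### Proof proper

A closed set is a *partition* between $P$ and $Q$ if its complement is a union of two disjoint open sets containing $P$ and $Q$, respectively. Since $\dim\mathbf X\ge m$, the Eilenberg–Otto theorem ([6], Theorem 1.7.9) provides $m$ pairs $(P_i,Q_i)$ of disjoint closed sets such that any partitions between them have a common point.

Choose $u_0,\dots,u_m\in L$ with $1/2<u_0<3/2$ and, for $i\ge1$, with $u_i>2$ on $P_i$ and $u_i<-2$ on $Q_i$. For $a\in[-1,1]^m$, the set $\{u_i/u_0=a_i\}$ is a partition between $P_i$ and $Q_i$. Hence the range of $\Psi:=(u_1,\dots,u_m)/u_0$ contains $[-1,1]^m$.

Let $\mathcal G$ be the given RKHS. If $L$ contains the constants, take $u_0=1$ and apply Lemma 1. If $\sigma$ is homogeneous of degree $\alpha$, then
$$\sigma(w\cdot\Psi-b)=u_0^{-\alpha}\,\sigma\Bigl(\sum_{i=1}^m w_iu_i-bu_0\Bigr),$$
and Lemma 1 applies to the RKHS $u_0^{-\alpha}\mathcal G$. ∎

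## 7 Proof of Theorem 1

### From Euclidean space to a compactum

Call $\Lambda:\mathbb R^m\to[1,\infty)$ a *weight* if it is measurable, even, bounded by a polynomial, and satisfies $\int1/\Lambda<\infty$. Let $H_\Lambda$ be the space of real functions with finite norm
$$\|f\|_\Lambda^2:=\int\Lambda|\hat f|^2.$$
It is a separable Hilbert space containing $C_c^\infty(\mathbb R^m)$. Fourier inversion and the Cauchy–Schwarz inequality give
$$\|f\|_\infty\le C\|f\|_\Lambda,\qquad|f(z)-f(z')|\le\eta(|z-z'|)\|f\|_\Lambda,\tag{4}$$
where $\eta(h)\downarrow0$ as $h\downarrow0$.

**Lemma 2.** *Let $\Lambda$ be a weight on $\mathbb R^m$ and let $\dim\mathbf X\le m$. There is a universal RKHS $\mathcal F$ on $\mathbf X$, containing the constants and having a continuous kernel, with the following property. Suppose $\sigma$ is continuous and for every $R$ there is $K_R$ such that*
$$\|\sigma\circ f\|_\Lambda\le K_R\|f\|_\Lambda\quad\text{whenever }f\in H_\Lambda,\ \|f\|_\infty\le R.\tag{5}$$
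*Then $\sigma$ operates on $\mathcal F$. If $K_R=K$ for all $R$, then $\|\sigma\circ D\|_{\mathcal F}\le K\|D\|_{\mathcal F}$.*

**Proof.** By Hurewicz's theorem [7], a compact metric space of dimension at most $m$ admits a continuous map $\pi$ into $\mathbb R^m$ with totally disconnected fibres. We first construct open sets $U_k\subseteq\mathbb R^m$ and functions $e_k:\mathbf X\to\{-1,1\}$, $k\ge1$, such that:

- (a) $e_k$ is continuous on $\pi^{-1}(U_k)$;
- (b) if $x\ne x'$ and $\pi x=\pi x'$, then $\pi x\in U_k$ and $e_k(x)\ne e_k(x')$ for some $k$;
- (c) if $f\in H_\Lambda$ vanishes outside $U_k$, then $\|f\|_\infty\le2^{-k}\|f\|_\Lambda$.

Take a countable family of pairs $(P,Q)$ of disjoint closed sets such that every pair of distinct points lies in some $P\times Q$. Fix one pair. Each fibre $\pi^{-1}(z)$ splits into two disjoint closed pieces, the first missing $Q$ and the second missing $P$. Adjoin $P$ to the first piece and $Q$ to the second, and take disjoint open neighbourhoods of the two resulting sets. By compactness, these neighbourhoods cover the preimage of a neighbourhood of $z$. Lebesgue's covering lemma now gives $\delta>0$ with the following property: the preimage of any set of diameter less than $\delta$ carries a continuous sign function equal to $1$ on $P$ and to $-1$ on $Q$.

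Assign the next $m+1$ indices $k$ to the sets
$$\{z:z_l\notin h(\mathbb Z+i/(m+1))\text{ for }l=1,\dots,m\},\qquad i=0,\dots,m.$$
Choose $h$ so that $h\sqrt m<\delta$ and $\eta(h)\le2^{-k}$ for all these indices. The sets cover $\mathbb R^m$, because each coordinate of $z$ excludes at most one value of $i$. Each is a disjoint union of open cubes of side $h$. Define $e_k$ on the preimage of each cube by a sign function as above, and put $e_k=1$ elsewhere. Doing this for every pair gives (a) and (b), and (c) follows from (4).

For a finite set $A$ of indices write $U_A:=\bigcap_{k\in A}U_k$ and $e_A:=\prod_{k\in A}e_k$, with $U_\emptyset=\mathbb R^m$ and $e_\emptyset=1$. Let $\mathcal H$ be the Hilbert space of families $F=(F_A)$, where $F_A\in H_\Lambda$ vanishes outside $U_A$ and
$$\|F\|^2:=\sum_A\|F_A\|_\Lambda^2<\infty.$$
There are $2^{l-1}$ sets $A$ with $\max A=l$. So (c) and the Cauchy–Schwarz inequality give
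$$\sum_{\max A>k}\|F_A\|_\infty\le2^{-k/2}\|F\|.\tag{6}$$
Let $\mathcal F$ consist of the functions
$$D(x)=\sum_AF_A(\pi x)\,e_A(x),\qquad F\in\mathcal H,\tag{7}$$
with the quotient norm. By (4) and (6), it is an RKHS.

For fixed $A$, the terms in (7) with $\|F\|\le1$ are equicontinuous at each $x$. Indeed, if $\pi x\in U_A$, then $e_A$ is constant near $x$; otherwise $F_A(\pi x)=0$. In both cases (4) applies. By (6), the unit ball of $\mathcal F$ is equicontinuous, so its kernel is continuous.

The functions $(\varphi\circ\pi)e_A$ with $\varphi\in C_c^\infty(U_A)$ span an algebra contained in $\mathcal F$. It contains the constants and, by (b), separates points. The Stone–Weierstrass theorem shows that $\mathcal F$ is universal.

It remains to apply $\sigma$. Give $\Omega:=\{-1,1\}^{\mathbb N}$ the uniform probability measure, write $\omega_A:=\prod_{k\in A}\omega_k$, and set
$$F(z,\omega):=\sum_AF_A(z)\omega_A.$$
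By (6), this function is continuous and bounded, say by $R$. The series also converges in $L^2(\Omega;H_\Lambda)$, and $\mathbb E\|F(\cdot,\omega)\|_\Lambda^2=\|F\|^2$.

Put $G:=\sigma\circ F$. By (5), $G(\cdot,\omega)\in H_\Lambda$ for almost all $\omega$. This $H_\Lambda$-valued function is measurable, since its point evaluations are measurable and $H_\Lambda$ is separable. Its Walsh coefficients $G_A:=\mathbb E[\omega_AG(\cdot,\omega)]$ satisfy
$$\sum_A\|G_A\|_\Lambda^2=\mathbb E\|G(\cdot,\omega)\|_\Lambda^2\le K_R^2\|F\|^2.$$
If $z\notin U_k$, then $F(z,\omega)$, and hence $G(z,\omega)$, does not depend on $\omega_k$. Thus $G_A(z)=0$ whenever $k\in A$, and $(G_A)\in\mathcal H$.

For each $z$, the functions $G(z,\omega)$ and $\sum_AG_A(z)\omega_A$ are continuous in $\omega$ and have the same Walsh coefficients, so they agree everywhere. Substituting $z=\pi x$ and $\omega_k=e_k(x)$ shows that $(G_A)$ represents $\sigma\circ D$. Taking the infimum over $F$ gives the norm bound when $K_R=K$. ∎

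We will use weights of the form
$$\Lambda(\xi)=1+\lambda(\xi_1)+\dots+\lambda(\xi_m).\tag{8}$$
For functions of one variable put $[f]^2:=\int\lambda|\hat f|^2$. By the theorems of Plancherel and Fubini, $\|f\|_\Lambda^2$ equals $\|f\|_2^2$ plus the integrals of $[\,\cdot\,]^2$ over the restrictions of $f$ to lines parallel to the axes. Consequently (5) holds if $|\sigma(t)|\le K_R|t|$ on $[-R,R]$ and
$$[\sigma\circ f]\le K_R[f]\quad\text{for }f\in L^2(\mathbb R),\ \|f\|_\infty\le R.\tag{9}$$

### Truncation on the line

Let $V(u)^2$ be the supremum of $\sum_I(\operatorname{osc}_Iu)^2$ over families of disjoint bounded intervals, where $\operatorname{osc}$ denotes oscillation. Then $V$ is a seminorm, and for $u\in H^1(\mathbb R)$
$$V(u)^2\le8\|u\|_2\|u'\|_2.\tag{10}$$
To see this, subtract from $u$ its mean on $I$. The difference vanishes somewhere on $I$, so its square is at most $2\|u\|_{L^2(I)}\|u'\|_{L^2(I)}$ throughout $I$. Now sum over $I$ and use the Cauchy–Schwarz inequality.

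**Lemma 3.** *For every $\epsilon>0$ there is $s>1$ such that, with $\lambda(\xi)=|\xi|^{2s}$, both $[\,|f|\,]$ and $[T_Y\circ f]$ are at most $(1+\epsilon)[f]$ for all $f\in H^s(\mathbb R)$ and $Y>0$.*

**Proof.** Let $1<s\le5/4$; constants $C$ do not depend on $s$. For $f\in H^s(\mathbb R)$ we have $|f|\in H^s(\mathbb R)$ by [3, 11], and Theorem 1 of [9] gives
$$[\,|f|\,]^2-[f]^2=4c_s\iint\frac{f_+(x)f_-(y)}{|x-y|^{1+2s}}\,dx\,dy,\qquad c_s:=\frac{4^ss\,\Gamma(s+1/2)}{\sqrt\pi\,|\Gamma(1-s)|},\tag{11}$$
where $f_-:=(-f)_+$. Note that $c_s\to0$ as $s\downarrow1$. We will bound the double integral by $C[f]^2$.

First let $f\in C_c^\infty$, and let $d(x)$ be the distance from $x$ to the zero set of $f$. If $f(x)>0>f(y)$, then $|x-y|\ge\max(d(x),d(y))$. The inequality $2|f(x)f(y)|\le f(x)^2+f(y)^2$ therefore bounds the double integral by $\int_{f\ne0}f^2d^{-2s}$.

On each component $I$ of $\{f\ne0\}$, let $Pu$ be $u$ minus the affine function agreeing with $u$ at the ends of $I$. The operator $P$ is linear, $Pf=f$, and
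$$|Pu(x)|\le\min\bigl(\operatorname{osc}_Iu,\ d(x)\operatorname{osc}_Iu'\bigr),\qquad x\in I.$$
For $k\in\mathbb Z$, the set $E_k:=\{0<d\le2^{-k}\}$ meets each $I$ in measure at most $2^{1-k}$. Applying (10) to $f_j$ and $f_j'$, we obtain
$$\|Pf_j\|_{L^2(E_k)}\le C\min\bigl(2^{(j-k)/2},2^{3(j-k)/2}\bigr)\|f_j\|_2.$$
Since $f=\sum_jf_j$ uniformly,
$$2^{ks}\|f\|_{L^2(E_k)}\le C\sum_j2^{-|j-k|/4}\,2^{js}\|f_j\|_2.$$
Young's convolution inequality now gives
$$\int_{f\ne0}f^2d^{-2s}\le C\sum_k2^{2ks}\|f\|_{L^2(E_k)}^2\le C[f]^2.$$
By (11), $[\,|f|\,]\le K[f]$ with $K:=(1+Cc_s)^{1/2}$. This extends to all of $H^s$ by density, because $[\,\cdot\,]$ is lower semicontinuous under $L^2$ convergence.

Next let $f\in H^s$ have compact support. Take $\chi\ge0$ in $C_c^\infty$ equal to $1$ near $0$, and put $\chi_R:=\chi(\cdot/R)$. For large $R$,
$$\min(f,Y)=\tfrac12\bigl(f+Y\chi_R-|f-Y\chi_R|\bigr).$$
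As $[\chi_R]=R^{1/2-s}[\chi]\to0$, we get $[\min(f,Y)]\le K[f]$. Truncating from below as well gives $[T_Y\circ f]\le K^2[f]$, which again extends by density. It remains to choose $s$ with $K^2\le1+\epsilon$. ∎

### Proof proper

Suppose $T_Y$ operates on a universal $\mathcal F$. Truncating a rule that exceeds $Y$ everywhere shows that $\mathcal F$ contains the constants. For $D\in\mathcal F$ and small $a>0$ we have $T_Y\circ(aD-Y)=aD_+-Y$. Hence $|D|=2D_+-D\in\mathcal F$, and 1 implies 2.

If the absolute value operates, so does the homogeneous function $t_+$. By (3), this function is not in $B^{3/2}$, so Theorem 2 excludes $\dim\mathbf X\ge3$. Thus 2 implies 3.

Finally, let $\dim\mathbf X\le2$ and take $s$ from Lemma 3. Since $s>1$, the function $1+|\xi_1|^{2s}+|\xi_2|^{2s}$ is a weight on $\mathbb R^2$. Lemmas 2 and 3 give (1), and so 3 implies 1. ∎

## 8 Proof of Theorem 3

### Composition with a band-limited function

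Fix an integer $r>s$, so that $r\ge2$. For $f\in L^2(\mathbb R)$ and $l\in\mathbb Z$ put
$$W_l(f):=\sum_{i\le l}2^{r(i-l)}\|f_i\|_2+\sum_{i>l}2^{3(i-l)/2}\|f_i\|_2.$$

**Lemma 4.** *Let $\varphi\in L^2(\mathbb R)$ be real, with $\hat\varphi$ supported in $[-2^k,2^k]$ for an integer $k\ge0$. If $f\in L^2(\mathbb R)$ is real and $\|f\|_\infty\le R$, then for all $j\in\mathbb Z$*
$$\|(\varphi\circ f-\varphi(0))_j\|_2\le C\|\varphi\|_2\,W_{j-k}(f),$$
*where $C$ depends only on $r$ and $R$.*

**Proof.** Replacing $f(x)$ by $f(2^{k-j}x)$ reduces the claim to $j=k$. Assume $\|\varphi\|_2=1$ and $W:=W_0(f)<\infty$. Put $\mu:=2^k$, $h:=1/\mu$, and
$$\varphi^*:=\sum_{p=0}^r\mu^{-p}|\varphi^{(p)}|.$$
Bernstein's inequalities give $\|\varphi^*\|_2\le C$ and $\|\varphi^*\|_\infty^2\le C\mu$.

*Step 1: smoothing $f$.* Take an even smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Define
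$$\hat u:=\chi\hat f,\qquad\hat g:=\chi(\cdot/\mu)\hat f,\qquad v:=g-u.$$
We have $\|f-g\|_2\le\mu^{-3/2}W$ and $\|\varphi'\|_\infty\le C\mu^{3/2}$, so $\|\varphi\circ f-\varphi\circ g\|_2\le CW$.

Let $\Delta_h^r$ be the $r$th forward difference with step $h$. Its Fourier multiplier is bounded away from zero on $\mu/2<|\xi|\le\mu$. It therefore suffices to prove
$$\|\Delta_h^r(\varphi\circ g)\|_2^2\le CW^2.\tag{12}$$

The frequencies of $v$ lie in $1\le|\xi|\le2\mu$. Summing over its dyadic parts and using (10), we get
$$V(v')\le CW,\qquad\|v^{(l)}\|_2\le C\mu^{l-3/2}W\quad(2\le l\le r+1).\tag{13}$$
Also $\|u\|_\infty+\|u''\|_\infty\le C$ and $\|u^{(r)}\|_2\le CW$. The Gagliardo–Nirenberg inequality [10] gives
$$\int|u^{(l)}|^{2r/l}\le C\|u\|_\infty^{2r/l-2}\|u^{(r)}\|_2^2\le CW^2\quad(1\le l\le r).\tag{14}$$

*Step 2: level sets.* We claim that
$$\int\varphi^*(g)^2\min(1,|g'|)^{2r}\,dx\le CW^2.\tag{15}$$
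By the change of variables $y=g(x)$, the left side is at most
$$\int\varphi^*(y)^2\sum_{x:\,g(x)=y}\min(1,|g'(x)|)^{2r-1}\,dy.$$
So it is enough to bound the inner sum by $CW^2$.

Take solutions $x_1<\dots<x_p$ of $g(x)=y$. For $i<p$, Rolle's theorem gives $z_i\in(x_i,x_{i+1})$ with $g'(z_i)=0$. Put $z_p:=\infty$, where $u'$ and $v'$ tend to zero. Then
$$\sum_i\min(1,|g'(x_i)|)^{2r-1}\le C\sum_i|v'(x_i)-v'(z_i)|^2+C\sum_i|u'(x_i)-u'(z_i)|^{2r-1}.$$
The intervals $(x_i,z_i)$ are disjoint, so the first sum on the right is at most $V(v')^2$. Since $|a-b|^{2r-1}\le C|a^{2r-1}-b^{2r-1}|$, the second is at most
$$C\int|u'|^{2r-2}|u''|\le C\int\bigl(|u'|^{2r}+|u''|^r\bigr).$$
Now (13) and (14) prove (15).

*Step 3: local estimates.* Divide the line into intervals $I$ of length $h$, and let $I^*:=I+[0,rh]$. The intervals $I^*$ have bounded overlap. Call $I$ *bad* if $\mu^{1-l}\sup_{I^*}|v^{(l)}|>1$ for some $l$ with $2\le l\le r$. For any smooth $w$,
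$$\sup_{I^*}w^2\le C\int_{I^*}\bigl(\mu w^2+\mu^{-1}(w')^2\bigr).$$
Applying this to $w=\mu^{1-l}v^{(l)}$ and using (13), we see that there are at most $CW^2$ bad intervals. Each contributes at most $Ch\|\varphi\|_\infty^2\le C$ to the left side of (12).

If $I$ is not bad, then $|g''|\le C\mu$ on $I^*$. Thus either $|g'|\ge1$ throughout $I^*$, or $|g'|\le C$ throughout $I^*$. In the first case $I$ contributes at most $C\int_{I^*}\varphi(g)^2$. By (15), these contributions sum to at most $CW^2$.

In the second case $I$ contributes at most $Ch^{2r}\int_{I^*}|(\varphi\circ g)^{(r)}|^2$. The derivative is a linear combination of terms $\varphi^{(p)}(g)\,g^{(l_1)}\cdots g^{(l_p)}$ with $l_i\ge1$ and $\sum l_i=r$. Hence
$$h^{2r}|(\varphi\circ g)^{(r)}|^2\le C\varphi^*(g)^2\sum_{l=1}^r\bigl(\mu^{1-l}|g^{(l)}|\bigr)^{2r/l}.$$
The term $l=1$ is controlled by (15), since $|g'|\le C$ on $I^*$. For $l\ge2$ we have $\varphi^*(g)^2\le C\mu$, $2r/l\ge2$, and $\mu^{1-l}|v^{(l)}|\le1$. The $l$th term is therefore at most
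$$C\mu^{3-2l}|v^{(l)}|^2+C|u^{(l)}|^{2r/l}.$$
Its integral over the line is at most $CW^2$ by (13) and (14). This proves (12). ∎

### Proof proper

The space supplied by Lemma 2 contains the constants, so we may assume $\sigma(0)=0$. Put $m:=\lfloor2s\rfloor$.

For $R=1,2,\dots$, and with $\chi$ as above, write
$$\chi(\cdot/R)\,\sigma=\sum_{k\ge0}\varphi_{R,k},$$
where $\varphi_{R,0}$ is the part with frequencies $|\xi|\le1$ and the other terms are the dyadic parts. For each $R$, the sequence $2^{ks}\|\varphi_{R,k}\|_2$ is summable. Adding sufficiently small multiples of these countably many sequences, we find one positive summable sequence $(\varepsilon_k)_{k\ge0}$ such that
$$2^{ks}\|\varphi_{R,k}\|_2\le C_R\,\varepsilon_k\quad\text{for all }R,k.$$

Since $s>3/2$, we have $\sum_k\|\varphi_{R,k}'\|_\infty<\infty$. Thus $\sigma$ is locally Lipschitz. Moreover, for $f\in L^2(\mathbb R)$ with $\|f\|_\infty\le R$,
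$$\sigma\circ f=\sum_k\bigl(\varphi_{R,k}\circ f-\varphi_{R,k}(0)\bigr)\quad\text{in }L^2.$$
Set
$$a_j:=2^{js}\|f_j\|_2,\qquad b_j:=2^{js}\|(\sigma\circ f)_j\|_2,\qquad\delta:=\min(r-s,\,s-3/2)>0.$$
Lemma 4 gives
$$b_j\le C_R\sum_{k\ge0}\varepsilon_k\sum_{i\in\mathbb Z}2^{-\delta|j-k-i|}a_i.$$
In other words, after changing $C_R$ we have $b\le C_R\,p*a$, where $p$ is the probability distribution on $\mathbb Z$ with $p_j$ proportional to $\sum_k\varepsilon_k2^{-\delta|j-k|}$. This distribution depends on neither $R$ nor $f$.

Define another probability distribution by
$$\nu:=\sum_{n\ge1}2^{-n}p^{*n}.$$
Then $p*\nu\le2\nu$, and $\nu_j\ge p_j/2\ge c\,2^{-\delta|j|}$ for some $c>0$. By the Cauchy–Schwarz inequality,
$$(p*a)^2\le(p*\nu)\cdot\bigl(p*(a^2/\nu)\bigr)\le2\nu\cdot\bigl(p*(a^2/\nu)\bigr).$$
Dividing by $\nu$ and summing yields
$$\sum_j\frac{b_j^2}{\nu_j}\le2C_R^2\sum_j\frac{a_j^2}{\nu_j}.$$
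This is (9) for
$$\lambda(\xi):=2^{2js}/\nu_j\quad\text{when }2^{j-1}<|\xi|\le2^j,\qquad\lambda(0):=0.\tag{16}$$

It remains to check that (8) is a weight. It is bounded by a polynomial because of the lower bound on $\nu_j$ and the inequality $\delta<2s$. On the shell $2^{j-1}<\max_l|\xi_l|\le2^j$ we have $\Lambda\ge2^{2js}/\nu_j$. Since $m\le2s$,
$$\int\frac{d\xi}{\Lambda(\xi)}\le2^m+\sum_{j\ge1}2^{(j+1)m-2js}\nu_j\le2^{m+1}.$$
Thus (5) holds for a weight on $\mathbb R^m$, and Lemma 2 completes the proof. ∎

## 9 The kernels

The algorithms of [15] take a reproducing kernel as their parameter, so we record the kernels that the proofs produce. On a compact subset of $\mathbb R^m$ one can use the kernel of $H_\Lambda$,
$$\mathbf k_\Lambda(z,z')=(2\pi)^{-m}\int\frac{\cos(\xi\cdot(z-z'))}{\Lambda(\xi)}\,d\xi.$$
For truncation in the plane, $\Lambda(\xi)=1+|\xi_1|^{2s}+|\xi_2|^{2s}$ with $s$ slightly above $1$. For $\sigma$ as in Theorem 3, $\Lambda$ is given by (8) and (16).

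On a general compactum, let $\mathbf k_A$ be the kernel of the subspace of $H_\Lambda$ consisting of the functions that vanish outside $U_A$. The space (7) has kernel
$$\mathbf k(x,x')=\sum_Ae_A(x)\,e_A(x')\,\mathbf k_A(\pi x,\pi x').$$
By property (c) in §7, omitting the terms with $\max A>k$ changes this sum by at most $2^{-k}$.
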